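\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{Decentralized Fictitious Play Reaches a Pure Nash Equilibrium in Near-Potential Games Under Arbitrarily Sparse Random Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much communication decentralized fictitious play (DFP) needs in near-potential games. Ayd{\i}n, Arefizadeh and Eksin showed that the empirical frequencies settle near a single Nash equilibrium (NE) if messages arrive at bounded intervals. We let each directed link deliver its message independently with probability of order $p_t$, where $p_t<1$ is any nonincreasing sequence. For almost every potential game and all games close enough to it, we prove that $\sum_t p_t=\infty$ suffices for DFP to reach an exact, strict, pure NE in finite time, almost surely. This condition is also necessary, and the algorithm needs no inertia or exploration. For deterministic two-way networks, we show that the earlier theorem holds with communication intervals of length $o(t)$ and fails with intervals proportional to $t$.
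\end{abstract}

\section{Introduction}

In a potential game, one function records the gain of every agent from every unilateral deviation \cite{MSpot}. Fictitious play (FP) climbs this function, and its empirical frequencies approach the set of Nash equilibria \cite{MSfp}. Candogan, Ozdaglar and Parrilo \cite{COP} extended this to near-potential games, where the frequencies approach a neighborhood of a Nash equilibrium (NE). In decentralized FP (DFP), agents learn each other's frequencies by averaging estimates over a network. Building on \cite{AAE21}, Ayd{\i}n, Arefizadeh and Eksin \cite[Theorem 1]{AAE22} showed that DFP ends up near a single NE if there are finitely many equilibria, the game is close enough to a potential game, and links are used at bounded intervals. The last condition costs a number of messages linear in time. Its role is to make the estimation errors vanish, as in the robustness theory of \cite{SKXL}.

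Convergence to a \emph{pure} NE is known for other dynamics. Agents with inertia and fading memory reach one over deterministic \cite{SEKR} and random \cite{AE} networks. Continuous-time best-response dynamics converge to one from almost every initial point in almost every potential game \cite{SMKbr}. Noise keeps smooth stochastic approximations away from unstable points \cite{Pem}. These results do not cover DFP, in which agents always play an exact best response and frequencies weigh the whole past equally.

In this paper, we remove the bound on communication intervals. Links deliver independently with probabilities of order $p_t$, where $p_t<1$ is nonincreasing. Near almost every potential game, DFP then reaches a strict pure NE in finite time whenever $\sum_tp_t=\infty$, that is, whenever communication never stops (Theorem~\ref{th_main}). The expected number of messages may thus grow as slowly as we like. If $\liminf tp_t<\infty$, an explicit and sharp closeness condition, with no factor depending on the number of agents, is enough (Theorem~\ref{th_sparse}). For deterministic two-way networks, the conclusion of \cite{AAE22} holds with intervals of length $o(t)$ (Theorem~\ref{th_det}). Examples show the limits of these results.

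As in Young's analysis of adaptive play \cite{Young}, we find a finite sequence of random events that leads to absorption. The difficulty is that we can select only link outcomes, and an agent that relays information also reacts to it. We construct two patterns of deliveries that work on any strongly connected network. One makes the agents best respond in turn. The other pushes the frequencies away from a mixed equilibrium in a direction of increasing potential.

\section{Near-Potential Games}

A game $\Gamma$ has agents $\cN=\{1,\dots,N\}$, a common set $\cA$ of $K$ actions, and utilities $u_i:\cA^N\to\mathbb R$, where $N,K\ge2$. We identify actions with unit vectors of $\mathbb R^K$ and extend functions on $\cA^N$ multilinearly. The set of mixed profiles is $X=(\Delta\cA)^N$. We use the norm $\|x\|=\max_j\|x_j\|_2$, in which $X$ has diameter at most $2$.

\begin{definition}[Near-Potential Games \cite{COP}]
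The game $\Gamma$ is within $\delta$ of the potential $u:\cA^N\to\mathbb R$ if, for all $i$, $a$ and $a_i'$,
\begin{equation}\label{eq_mpd}
\big|[u_i(a_i',a_{-i})-u_i(a)]-[u(a_i',a_{-i})-u(a)]\big|\le\delta .
\end{equation}
\end{definition}

Potential games are the case $\delta=0$. We write $\hat\Gamma$ for the game in which every agent has utility $u$. Adding a function of $a_{-i}$ to $u_i$ changes neither \eqref{eq_mpd} nor best responses. We may therefore assume that $u_i=u$ when agent $i$ takes its first action, so that $|u_i-u|\le\delta$ on $X$.

\begin{definition}[Best-Response Margin]
The margin $\gamma(\Gamma)$ is the minimum, over agents $i$ and pure profiles $a_{-i}$, of the difference between the utilities of the best and second-best actions of $i$ against $a_{-i}$.
\end{definition}

If $\gamma(\Gamma)>0$, best responses to pure profiles are unique and every pure NE is strict.

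\section{Decentralized Fictitious Play}

Agent $i$ keeps a copy $\upsilon^i_{j,t}\in\Delta\cA$ of the empirical frequency $f_{j,t}$ of each agent $j$, with $\upsilon^i_{i,t}=f_{i,t}$. The values at $t=0$ are arbitrary. At step $t\ge1$, it acts and updates its frequency by
\begin{equation}\label{eq_br}
a_{i,t}\in\arg\max_{a_i\in\cA}u_i(a_i,\upsilon^i_{-i,t-1}),\qquad
f_{i,t}=\frac{t-1}{t}f_{i,t-1}+\frac1t a_{i,t}.
\end{equation}
A deterministic set $\cE_t$ of directed links is scheduled at step $t$, and some of these links deliver their messages. Let $\cN_{i,t}$ be the set of agents $l\ne i$ whose link $l\to i$ delivers. For $j\neq i$,
\begin{equation}\label{eq_avg}
\upsilon^i_{j,t}=\sum_{l\in\cN_{i,t}\cup\{i\}}w^i_{jl,t}\,\upsilon^l_{j,t-1}.
\end{equation}
This is the algorithm of \cite{AAE22}, with the timing of the exchange made explicit.

\begin{algorithm}[H]
\caption{DFP for Agent $i$}
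\begin{algorithmic}[1]
\STATE {\bfseries Input:} Initial copies $\upsilon^i_0$.
\FOR{$t=1,2,\dots$}
\STATE Choose $a_{i,t}$ and compute $f_{i,t}$ by \eqref{eq_br}.
\STATE Average the copies that arrive, if any, by \eqref{eq_avg}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The estimation error is $e_t=\max_i\|\upsilon^i_t-f_t\|$. Since \eqref{eq_avg} is a convex combination,
\begin{equation}\label{eq_drift}
\|f_t-f_{t-1}\|\le 2/t,\qquad e_t\le e_{t-1}+2/t .
\end{equation}

\section{Convergence of DFP in Near-Potential Games}

\subsection{Preliminaries}

Let $\Sigma_\alpha$ be the set of profiles at which no agent can gain more than $\alpha$ in $\Gamma$. The Nash gap is
\[
g(x)=\sum_i\Big[\max_{a_i}u_i(a_i,x_{-i})-u_i(x)\Big].
\]
The gap $\hat g$ of $\hat\Gamma$ satisfies $g\ge\hat g-N\delta$.

Let $\hat\sigma$ be a NE of $\hat\Gamma$ with supports $S_i$. Its mixing agents are $M=\{i:|S_i|\ge2\}$. Let $V$ be the space of vectors $z$ such that each $z_i$ is supported on $S_i$ and has entries summing to zero, and let $P$ be the orthogonal projection onto $V$. The restricted Hessian $H=P\nabla^2u(\hat\sigma)|_V$ is symmetric. Its blocks are denoted by $H_{ij}$, and $H_{ii}=0$ by multilinearity.

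\begin{definition}[Generic Potential]\label{def_gen}
The potential $u$ is generic if $\gamma(\hat\Gamma)>0$ and every NE $\hat\sigma$ of $\hat\Gamma$ has the following properties.
\begin{itemize}
\item[(i)] Every pure best response of agent $i$ to $\hat\sigma_{-i}$ lies in $S_i$, and $H$ is invertible.
\item[(ii)] For all $i\in M$, nonempty $J\subseteq M\setminus\{i\}$, actions $a_j\in S_j$ $(j\in J)$, and distinct $a_i,a_i'\in S_i$,
\begin{equation}\label{eq_notie}
\Big\langle a_i-a_i',\ \sum_{j\in J}H_{ij}(a_j-\hat\sigma_j)\Big\rangle\neq0 .
\end{equation}
\end{itemize}
\end{definition}

\begin{lemma}\label{lem_gen}
Lebesgue-almost every $u\in\mathbb R^{K^N}$ is generic. For generic $u$, the game $\hat\Gamma$ has finitely many equilibria.
\end{lemma}

\begin{proof}
The margin is positive outside finitely many hyperplanes. Swenson, Murray and Kar \cite[Lemma 22 and Theorem 1]{SMKreg} prove that (i) is equivalent to regularity in Harsanyi's sense, and that for almost every $u$ all equilibria of $\hat\Gamma$ are regular. Regular equilibria are isolated, so there are then finitely many.

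For (ii), fix the supports, $i$, $J$ and the actions. For a profile $\sigma$ with these supports, consider the linear map that sends $u$ to the pair formed by $P\nabla u(\sigma)$ and the left side of \eqref{eq_notie} computed at $\sigma$. It is onto $V\times\mathbb R$. Indeed, $u(x)=\ip vx$ with $v\in V$ gives $(v,0)$. For any one $j\in J$, the function $u(x)=\ip{a_i-a_i'}{x_i-\sigma_i}\ip{a_j-\sigma_j}{x_j-\sigma_j}$ gives $(0,c)$ with $c>0$. Hence the pairs $(\sigma,u)$ at which the map vanishes form a smooth manifold of dimension $\dim V+(K^N-\dim V-1)=K^N-1$. Its projection to the space of potentials is a null set.
\end{proof}

\subsection{Convergence Analysis}

The first assumption concerns only the scheduled links. Any fixed strongly connected graph satisfies it.

\begin{assumption}\label{as_net}
The set $\cE_\infty$ of links scheduled infinitely often forms a strongly connected graph on $\cN$. Each of these links is scheduled at least once in any $T_B$ consecutive steps.
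\end{assumption}

\begin{assumption}\label{as_w}
The weights in \eqref{eq_avg} sum to one and are at least $\eta$, for some $\eta\in(0,1)$.
\end{assumption}

\begin{assumption}\label{as_rand}
Let $\cF_t$ be the history up to step $t$.
\begin{itemize}
\item[(i)] The links of $\cE_t$ deliver independently of each other and of $\cF_{t-1}$, with probabilities in $[\kappa p_t,p_t]$. Here $\kappa\in(0,1]$ and $1>p_1\ge p_2\ge\cdots\ge0$ are deterministic.
\item[(ii)] An agent that receives nothing at step $t$ repeats its action at step $t+1$.
\end{itemize}
\end{assumption}

Part (ii) restricts only tie-breaking, since such an agent's estimates of the others have not changed. Any fixed order on the actions satisfies it. Weights and tie-breaking may otherwise depend on the history. By the Borel--Cantelli lemmas, $\sum_tp_t=\infty$ says exactly that the links that deliver infinitely often form a strongly connected graph almost surely.

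We begin with the potential inequality of \cite{COP,AAE21}, keeping the estimation error explicit.

\begin{lemma}\label{lem_inc}
Let $\Gamma$ be within $\delta$ of $u$. There is a constant $C$, depending only on $u$ and an upper bound for $\delta$, such that
\[
u(f_{t+1})-u(f_t)\ge\frac{g(f_t)-N\delta-Ce_t-C/t}{t+1}.
\]
\end{lemma}

\begin{proof}
By multilinearity, the left side is $(t+1)^{-1}\sum_i[u(a_{i,t+1},f_{-i,t})-u(f_t)]+O(t^{-2})$. Replacing $u$ by $u_i$ in each bracket costs at most $\delta$. By Lipschitz continuity, $a_{i,t+1}$ is optimal against $f_{-i,t}$ up to $O(e_t)$.
\end{proof}

We measure time by the amount of communication. An \emph{$A$-block} is an interval $I$ of steps with $2T_B\le\sum_{t\in I}p_t\le A$. A \emph{pattern} prescribes one of two outcomes for each of several consecutive blocks. Either the block is \emph{silent}, meaning that no link delivers, or it is \emph{given to} a link of $\cE_\infty$, meaning that this link delivers at least once and no other link does.

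\begin{lemma}\label{lem_pat}
Suppose Assumptions \ref{as_net} and \ref{as_rand} hold. For each $A$ there is $\pi_A>0$ such that every pattern on $n$ consecutive $A$-blocks has probability at least $\pi_A^n$, conditionally on the past.
\end{lemma}

\begin{proof}
A block $I$ is silent with probability at least $\prod_{t\in I}(1-p_t)^{N^2}\ge\exp(-N^2A/(1-p_1))$. Fix a link of $\cE_\infty$, and let $I'$ be the steps of $I$ at which it is scheduled. For each $t\in I$ after the first $T_B$ steps there is $t'\in I'\cap(t-T_B,t]$, and $p_{t'}\ge p_t$. Thus $T_B\sum_{I'}p_t\ge\sum_Ip_t-T_B\ge T_B$. The probability that this link delivers exactly once and no other link delivers is therefore at least $\kappa$ times the probability of silence.
\end{proof}

Suppose $m$ consecutive blocks, covering the steps in $(s,s']$, are given to $l\to i$. By \eqref{eq_avg}, for each $j\ne i$,
\begin{equation}\label{eq_transfer}
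\upsilon^i_{j,s'}=\omega\,\upsilon^i_{j,s}+(1-\omega)\bar\upsilon
\quad\text{with }0\le\omega\le(1-\eta)^m,\quad
\bar\upsilon\in\operatorname{conv}\{\upsilon^l_{j,t}:s\le t<s'\}.
\end{equation}
The sender's copy $\upsilon^l_{j,t}$ is constant over these steps unless $j=l$.

If $\gamma(\Gamma)>0$, there is $r_0>0$ such that any profile within $r_0$ of a pure profile has the same unique best responses as that pure profile. We say that DFP is \emph{locked} when all $\upsilon^i_t$ are within $r_0$ of one pure NE $a^*$. The agents then play $a^*$, and by convexity DFP stays locked forever. By L\'evy's zero--one law, DFP locks almost surely if, for some $\pi>0$ and infinitely many deterministic times $t$,
\begin{equation}\label{eq_levy}
\Prob(\text{DFP eventually locks}\mid\cF_t)\ge\pi\quad\text{almost surely}.
\end{equation}
We first treat sparse communication, where estimates may be too stale for Lemma~\ref{lem_inc} to help.

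\begin{theorem}\label{th_sparse}
Suppose Assumptions \ref{as_net}--\ref{as_rand} hold, $\sum_tp_t=\infty$ and $\liminf_t tp_t<\infty$. If $\Gamma$ is within $\delta<\gamma(\Gamma)$ of some potential, then almost surely there is a strict NE $a^*$ with $a_t=a^*$ for all large $t$. More generally, this holds if $\gamma(\Gamma)>0$ and there is no cycle of unilateral best-response switches among pure profiles.
\end{theorem}

\begin{proof}
If $\delta<\gamma(\Gamma)$, each best-response switch raises the potential by at least $\gamma(\Gamma)-\delta$. It therefore suffices to prove the general statement.

\emph{A locking pattern.} Take a closed walk in $\cE_\infty$ through all agents, and let $v_0,\dots,v_n$ make $K^N+2$ laps of it. Choose integers $\lambda\ge2$ and $m$ with $2/\lambda+2n(1-\eta)^m\le r_0$. Suppose that every block $(s,s']$ used has $s'\ge\lambda s$. Phase $k$, for $0\le k<n$, consists of a silent block followed by $m$ blocks given to $v_k\to v_{k+1}$.

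Let $a^k$ be the profile played in the silent block of phase $k$. Only $v_{k+1}$ receives messages in this phase, so $a^{k+1}$ and $a^k$ differ at most in its action. While $v_k$ is sending, its frequency is within $2/\lambda$ of $a^k_{v_k}$. By \eqref{eq_transfer} and induction on $k$, at the start of phase $k$ we have
\[
\|\upsilon^{v_k}_j-a^k_j\|_2\le 2/\lambda+2k(1-\eta)^m\le r_0
\quad\text{for all }j\in\{v_0,\dots,v_{k-1}\}\setminus\{v_k\}.
\]
Hence, after the first lap, $a^{k+1}$ results from a best response of $v_{k+1}$ to $a^k$. There are no cycles, so one of the next $K^N$ laps contains no switch. Its profile $a^*$ is a NE. At the end of that lap, every agent's copies of the others are within $r_0$ of $a^*$. After the next silent block, so are all frequencies, and DFP is locked.

\emph{Placing the blocks.} The pattern has $n'=n(m+1)$ blocks. By Lemma~\ref{lem_pat} and \eqref{eq_levy}, it remains to find a constant $A$ and arbitrarily late runs of $n'$ consecutive $A$-blocks $(s,s']$ with $s'\ge\lambda s$. Put $r_t=tp_t$.

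If $r_t\le R$ for all $t$, start anywhere and end each block at the first $s'\ge\lambda s$ for which its sum reaches $2T_B$. Such an $s'$ exists because $\sum_tp_t=\infty$, and the sum is at most $\max\{\lambda R,2T_B+1\}$.

If $r_t$ is unbounded, fix $R>\max\{4T_B,\liminf r_t\}$. There are arbitrarily late $s<t'$ such that $r_{t'}>\lambda^{n'}R$ and $s$ is the last time before $t'$ with $r_s\le R$. Monotonicity gives $r_{t'}\le Rt'/s$, so $t'>\lambda^{n'}s$. For $0\le k<n'$, the sum of $p_t$ over $(\lambda^ks,\lambda^{k+1}s]$ is then at least $r_{\lambda^{k+1}s}/2\ge2T_B$ and at most $\lambda^{n'}R$.
\end{proof}

When $tp_t\to\infty$, silences long enough to erase the past become improbable. We then use short patterns, during which the frequencies hardly move. The \emph{relay of order $m$} along a sequence of links gives $m$ consecutive blocks to each link in turn.

\begin{lemma}\label{lem_relay}
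Suppose Assumptions \ref{as_net} and \ref{as_w} hold. There is a sequence of links, called the refresh. For each $M\subseteq\cN$ with $|M|\ge2$, there are also an ordering $v_1,\dots,v_k$ of $M$ and a sequence of links, called the sweep. They have the following properties, where $n_0$ bounds their lengths, the relay has order $m$ and covers $(s,s']$, and
\[
\chi=2(s'-s)/s+2n_0(1-\eta)^me_s .
\]
\begin{itemize}
\item[(i)] After the refresh, $e_{s'}\le2\chi$.
\item[(ii)] In the sweep, $v_1$ receives nothing. For $r\ge2$, the copy $\upsilon^{v_r}_{j,s'}$ is within $\chi$ of $f_{j,s}$ if $j\in\{v_1,\dots,v_{r-1}\}$, within $\chi$ of $\upsilon^{v_1}_{j,s}$ if $j\in\{v_{r+1},\dots,v_k\}$, and within $\chi$ of one of these two values if $j\notin M$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider an ideal process that starts from the copies at time $s$ and freezes the frequencies at $f_s$. In it, the link $l\to i$ overwrites $\upsilon^i_j$ by $\upsilon^l_j$ for all $j\ne i$. Any two ideal copies of $f_j$ are within $2e_s$ of each other, and the true frequencies stay within $2(s'-s)/s$ of $f_s$. By \eqref{eq_transfer} and induction, after $h$ links each true copy is within $2(s'-s)/s+2h(1-\eta)^me_s$ of its ideal value. So it suffices to describe the ideal process.

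When the links follow a walk, the current agent holds $f_{j,s}$ for every agent $j$ visited so far, and holds the first agent's copy for every other $j$. Two laps of a closed walk through all agents therefore set all copies to $f_s$. This proves (i).

For (ii), take a shortest walk that visits all of $M$. It starts at some $v_1\in M$ and never returns there, since otherwise its first link could be deleted. Order $M$ by first visits, and let $W_r$ be the part of the walk up to the first visit of $v_r$. The sweep runs $W_k,W_{k-1},\dots,W_2$, in this order. Agent $v_1$ never receives, so $W_r$ leaves $v_r$ with the stated copies. The later, shorter walks do not reach $v_r$.
\end{proof}

Thus a sweep shows each agent of $M$ the present frequencies of its predecessors, but not those of its successors.

Suppose now that $tp_t\to\infty$. Call $t_0$ a \emph{base time} if $tp_t\ge t_0p_{t_0}$ for all $t\ge t_0$. There are infinitely many base times. Given an integer $\Lambda\ge4$, we have $p_{t_0}/\Lambda\le p_t\le p_{t_0}$ on the window $[t_0,\Lambda t_0]$. Put
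\[
\ell=\lceil 2T_B\Lambda/p_{t_0}\rceil .
\]
Every interval of $\ell$ steps in the window is a $(2T_B\Lambda+1)$-block, and $\ell/t_0\to0$ along base times. In the next two lemmas all blocks have length $\ell$. A \emph{model constant} may depend on $u$, $\Lambda$, the radius $\rho$ introduced below, and $\cE_\infty,T_B,\eta,\kappa,p_1$. It does not depend on $t_0$ or on the history.

\begin{lemma}\label{lem_mom}
Suppose Assumptions \ref{as_net}--\ref{as_rand} hold and $tp_t\to\infty$. For $s$ in the window, let $\bar e_k$ be the maximum of $e_t$ over the times of the window in $[s+k\ell,s+(k+1)\ell]$. There are model constants $B_0$ and $\vartheta\in(0,1)$ such that
\[
\mathbb E[\bar e_k^{\,2}\mid\cF_s]^{1/2}\le B_0(\vartheta^ke_s+\ell/t_0).
\]
\end{lemma}

\begin{proof}
Fix $m$ with $4n_0(1-\eta)^m\le1/2$. Split the time after $s$ into periods as long as a refresh of order $m$. By \eqref{eq_drift} and Lemma~\ref{lem_relay}(i), a period takes an error $e$ to at most $\xi e+4n_0m\ell/t_0$, where $\xi=1/2$ if the refresh occurs and $\xi=1$ otherwise. By Lemma~\ref{lem_pat}, the conditional mean of $\xi^2$ is at most a model constant smaller than one. Minkowski's inequality and iteration give the bound at the ends of periods, and \eqref{eq_drift} extends it to the times in between.
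\end{proof}

The next lemma shows that link failures alone move DFP past a mixed equilibrium. Its drift estimate is a discrete and perturbed form of the observation in \cite{SMKbr} that, near a regular mixed equilibrium, the potential grows at a rate proportional to the distance from it.

\begin{lemma}\label{lem_esc}
Let $u$ be generic. There are $c_1,\rho_0>0$, depending only on $u$, with the following property. Suppose Assumptions \ref{as_net}--\ref{as_rand} hold, $tp_t\to\infty$, $0<\rho\le\rho_0$, and $\Gamma$ is within $\rho^3$ of $u$. Let $t_0$ be a large enough base time, $s\in[t_0,\Lambda t_0/2]$, and $s_2=s+\lfloor\rho s/4\rfloor$. If $f_s$ is within $\rho^3$ of a non-pure NE $\hat\sigma$ of $\hat\Gamma$, then there is an event in $\cF_{s_2}$, whose probability given $\cF_s$ is at least a model constant $\pi_1>0$, on which
\begin{equation}\label{eq_esc}
\max_{s\le t\le s_2}e_t\le\rho^3\quad\Longrightarrow\quad u(f_{s_2})\ge u(f_s)+c_1\rho^2 .
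\end{equation}
\end{lemma}

\begin{proof}
The positive constants $c,C,C_1,\theta$ and those in $O(\cdot)$ depend only on $u$, and $\rho$ is small in terms of them. Pathwise estimates are made for $s\le t\le s_2$ under the hypothesis of \eqref{eq_esc}. The probability estimates do not use that hypothesis.

\emph{Step 1: local coordinates.} By \eqref{eq_drift}, $\|f_t-\hat\sigma\|\le\rho^3+\rho/2$, so all copies are within $\rho$ of $\hat\sigma$. By Definition~\ref{def_gen}(i), agent $i$ plays only actions in $S_i$, so $a_{t+1}-\hat\sigma\in V$. Put $x_t^\perp=(I-P)(f_t-\hat\sigma)$. Then $tx_t^\perp$ is constant and $\|x_t^\perp\|\le\rho^3$.

Let $F(x)=(u_i(\cdot,x_{-i}))_{i\in\cN}$ be the vector of payoffs. Near $X$, it differs from $\nabla u$ by $O(\rho^3)$, together with its derivatives. We have $P\nabla u(\hat\sigma)=0$, and $H$ is invertible. The implicit function theorem, with $x_t^\perp$ and the utilities as parameters, gives a point $\sigma_t\in f_t+V$ near $\hat\sigma$ with $PF(\sigma_t)=0$. It depends on these parameters in a Lipschitz way, so
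\begin{equation}\label{eq_center}
\sigma_t-\hat\sigma=O(\rho^3),\qquad\sigma_{t+1}-\sigma_t=O(\rho^3/t).
\end{equation}
Define $z_t=t(f_t-\sigma_t)\in V$. From \eqref{eq_br}, \eqref{eq_center} and the mean value theorem,
\begin{align}
z_{t+1}-z_t&=a_{t+1}-\hat\sigma+O(\rho^3),\label{eq_z}\\
PF(x)&=P\nabla^2u(\hat\sigma)(x-\sigma_t)+O(\rho\|x-\sigma_t\|)\quad\text{if }\|x-\hat\sigma\|\le\rho.\label{eq_lin}
\end{align}
In particular, $\|z_{t+1}-z_t\|\le3$.

The profile $a_{t+1}$ maximizes $\ip{F(f_t)}{\cdot}$ over $X$ up to $O(e_t)$, and $X$ contains a ball of $\hat\sigma+V$ around $\hat\sigma$. Hence $\ip{PF(f_t)}{a_{t+1}-\hat\sigma}\ge c\|PF(f_t)\|-Ce_t$. Let $Q(z)$ be a fixed positive multiple of $\ip z{Hz}$ with $|Q(z)|\le\|z\|^2$. Multiplying the last inequality by $t$, and using \eqref{eq_z}, \eqref{eq_lin} and the invertibility of $H$, we obtain
\[
Q(z_{t+1})-Q(z_t)\ge c\|z_t\|-C(1+te_t).
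\]
Set $y_t=\operatorname{sgn}(Q(z_t))|Q(z_t)|^{1/2}$, so that $|y_t|\le\|z_t\|$. Set $b_t=C_1(1+te_t)$ with $C_1\ge6$ large. If $\|z_t\|\ge b_t/2$, then $Q$ increases by at least $c\|z_t\|/2$ while $|y_t|,|y_{t+1}|\le2\|z_t\|$, so $y$ increases by at least $c/8$. Otherwise $\|z_{t+1}\|\le b_t$. Thus, for some $\theta\in(0,1]$,
\begin{equation}\label{eq_y}
y_{t+1}\ge y_t+\theta\ \text{ if }\|z_t\|\ge b_t/2,\qquad y_{t+1}\ge-b_t\ \text{ otherwise}.
\end{equation}

\emph{Step 2: two error bounds.} Let $s_1=s+\lfloor\rho s/8\rfloor$. We claim that for a large model constant $B\ge1$, and any $s'\in[s_1,s_2]$, the events
\begin{align}
b_t&\le B\ell+\theta(s_1-t)&&\text{for all }t\in[(s+s_1)/2,s_1],\label{eq_back}\\
b_t&\le B(b_{s'}+\ell)+\theta(t-s')/2&&\text{for all }t\in[s',s_2]\label{eq_fwd}
\end{align}
have probability at least $1/2$ given $\cF_s$ and $\cF_{s'}$, respectively. Apply Lemma~\ref{lem_mom} and Chebyshev's inequality to each block, and sum. For \eqref{eq_back}, the blocks concerned have index $k\ge\rho s/(16\ell)-2$, so $\vartheta^ke_s\le\ell/t_0$ for large $t_0$. In both cases, the probability of failure is at most a model constant, independent of $B$, times
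\[
\sum_{k\ge0}\Big(\frac{\vartheta^{2k}}{B^2}+\frac1{(B+\theta k/2)^2}\Big).
\]
This tends to zero as $B\to\infty$, which proves the claim.

Assume \eqref{eq_back}. The same inequality holds for $s\le t\le(s+s_1)/2$, because $b_t=O(1+\rho^3s)$ there. Also $y_s+\theta(s_1-s)\ge0$, because $z_s=O(\rho^3s)$. Iterating \eqref{eq_y} from the last time at which its second case applies, or from $s$ if there is none, gives
\begin{equation}\label{eq_s1}
y_{s_1}\ge-2B\ell,\qquad b_{s_1}\le B\ell .
\end{equation}
Call a time $s'$ \emph{ready} if $y_{s'}\ge-2B\ell$ and
\begin{equation}\label{eq_ready}
\theta\|z_{s'}\|/8\ge\max\{-y_{s'},0\}+B(b_{s'}+\ell).
\end{equation}
Put $R=8(B^2+3B)/\theta$. If $\|z_{s_1}\|\ge R\ell$, then $s'=s_1$ is ready.

\emph{Step 3: a pattern that produces a ready time.} Suppose instead that $\|z_{s_1}\|<R\ell$. Since $H$ is invertible with zero diagonal blocks, $|M|\ge2$. Order $M$ as $v_1,\dots,v_k$ by Lemma~\ref{lem_relay}. We define actions $a_i^\circ$ and vectors $d_i=a_i^\circ-\hat\sigma_i$ greedily, as in the method of conditional expectations. Let $a^\circ_{v_1}=a_{v_1,s_1+1}$. For $r\ge2$, let $a^\circ_{v_r}$ maximize
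\begin{equation}\label{eq_greedy}
\Big\langle a-\hat\sigma_{v_r},\ \sum_{h<r}H_{v_rv_h}d_{v_h}\Big\rangle\quad\text{over }a\in S_{v_r}.
\end{equation}
Set $d_j=0$ for $j\notin M$. By \eqref{eq_notie}, the values in \eqref{eq_greedy} are distinct. Their average under $\hat\sigma_{v_r}$ is zero, so the maximum is positive. The sum of these maxima is $\ip d{Hd}/2$. There are finitely many equilibria, orderings and actions. Hence $Q(d)\ge c$, and each maximizer beats the other actions by at least $c$.

The pattern consists of $k$ silences, of $n_1,\dots,n_k$ blocks. Each of the first $k-1$ is followed by a sweep, and the last by a refresh, all of order $m$. First choose $m$ with $n_0(1-\eta)^m\le\rho/B$. Then choose $n_1,\dots,n_k$ in turn so that $\rho n_r/B$ exceeds $R+n_0m$ plus the number of blocks before the $r$th silence. The length of the pattern is a model constant, so it ends before $s_2$ when $t_0$ is large.

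We show by induction that $v_1,\dots,v_r$ play their actions $a^\circ$ throughout the $r$th silence. Agent $v_1$ does so because it receives nothing before the final refresh. Assume the claim for $r$. Let $\tau$ be the end of the $r$th silence, and put $U=n_r\ell$. By \eqref{eq_z}, \eqref{eq_drift} and \eqref{eq_s1},
\begin{equation}\label{eq_fresh}
z_{j,\tau}=Ud_j+O(\rho U)\ \text{ for }j\in\{v_1,\dots,v_r\},\qquad z_{j,\tau}=0\ \text{ for }j\notin M,\qquad\tau e_\tau=O(U).
\end{equation}
The copies that $v_1$ holds of the others date from $s_1$. By \eqref{eq_s1} and \eqref{eq_center}, for $j\ne v_1$,
\begin{equation}\label{eq_stale}
\tau(\upsilon^{v_1}_{j,\tau}-\sigma_{j,\tau})=O(B\ell+R\ell+\rho^3U)=O(\rho U).
\end{equation}
For the relay that starts at $\tau$, our choices give $\tau\chi=O(\rho U/B)$.

Let $r<k$, and consider $i=v_h$ with $2\le h\le r+1$. By Lemma~\ref{lem_relay}(ii), \eqref{eq_fresh} and \eqref{eq_stale}, its copies after the sweep satisfy
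\[
\tau(\upsilon^i_j-\sigma_{j,\tau})=
\begin{cases}Ud_j+O(\rho U),&j\in\{v_1,\dots,v_{h-1}\},\\ O(\rho U),&\text{for all other }j\ne i.\end{cases}
\]
Apply \eqref{eq_lin} at time $\tau$, with the irrelevant $i$th entry of $x$ set to $\sigma_{i,\tau}$. Up to a common additive constant and an error $O(\rho)$, the payoffs of the actions in $S_i$, multiplied by $\tau/U$, are the values in \eqref{eq_greedy} for $v_h$. So agent $i$ plays $a_i^\circ$ in the next silence. This completes the induction.

Let $s'$ be the end of the final refresh, and $U=n_k\ell$. By \eqref{eq_fresh} and \eqref{eq_z}, $z_{s'}=Ud+O(\rho U)$. Hence $y_{s'}>0$ and $\|z_{s'}\|\ge cU$. Lemma~\ref{lem_relay}(i) gives $B(b_{s'}+\ell)=O(\rho U)$. Thus $s'$ is ready.

\emph{Step 4: escape.} Let $s'$ be the ready time from Step 2 or Step 3, and assume \eqref{eq_fwd}. Suppose $y_{s'+h}\ge y_{s'}+\theta h$, which is true for $h=0$. Both $\|z_{s'}\|-3h$ and $y_{s'}+\theta h$ are lower bounds for $\|z_{s'+h}\|$. Averaging them with weights $\theta/8$ and $1-\theta/8$, and using \eqref{eq_ready} and \eqref{eq_fwd}, gives
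\[
\|z_{s'+h}\|\ge\theta\|z_{s'}\|/8-\max\{-y_{s'},0\}+\theta h/2\ge b_{s'+h}.
\]
By \eqref{eq_y}, the induction continues up to $s_2$. Since $(s'-s_1)/\ell$ is bounded by a model constant and $\ell/s\to0$, we obtain $y_{s_2}\ge\theta\rho s/10$ for large $t_0$. Finally, $f_{s_2}-\hat\sigma=z_{s_2}/s_2+O(\rho^3)$, and $\nabla u(\hat\sigma)$ is orthogonal to $V$. Taylor's formula yields
\[
u(f_{s_2})-u(f_s)=\frac{\ip{z_{s_2}}{Hz_{s_2}}}{2s_2^2}+O(\rho^3)\ge c_1\rho^2 .
\]
We have used, in succession, the event \eqref{eq_back}, the pattern if it was needed, and the event \eqref{eq_fwd}. By Step 2 and Lemma~\ref{lem_pat}, their joint conditional probability is at least a positive model constant.
\end{proof}

We can now prove the main theorem. Its threshold $\bar\delta$ does not depend on the network or on the rate of communication.

\begin{theorem}\label{th_main}
For every generic potential $u$, and hence for almost every $u$, there is $\bar\delta>0$ with the following property. Let $\Gamma$ be within $\bar\delta$ of $u$, and suppose Assumptions \ref{as_net}--\ref{as_rand} hold.
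\begin{itemize}
\item[(i)] If $\sum_tp_t=\infty$, then from any initial copies, almost surely, there is a strict NE $a^*$ of both $\Gamma$ and $\hat\Gamma$ such that $a_t=a^*$ for all large $t$. In particular, $\|f_t-a^*\|=O(1/t)$ along almost every path.
\item[(ii)] If $\sum_tp_t<\infty$ and $\Gamma$ has at least two strict equilibria, then for some initial copies, with positive probability, the agents play a fixed non-equilibrium profile forever.
\end{itemize}
\end{theorem}

\begin{proof}
We require $\bar\delta\le\gamma(\hat\Gamma)/3$. Then the two games have the same best responses to pure profiles, $\gamma(\Gamma)>\bar\delta$, and $r_0$ can be chosen in terms of $u$ alone. Fix $\rho\le\min\{\rho_0,1\}$ so small that $2\rho^3\le r_0$ and the closed balls of radius $\rho^3$ around the equilibria of $\hat\Gamma$ are disjoint. Let $g_0>0$ be a lower bound for $\hat g$ outside these balls, and set
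\[
\bar\delta=\min\{\gamma(\hat\Gamma)/3,\ \rho^3,\ g_0/(8N)\}.
\]

If $\liminf tp_t<\infty$, part (i) follows from Theorem~\ref{th_sparse}. So let $tp_t\to\infty$. By Lemma~\ref{lem_inc}, there is $\epsilon_0\in(0,\rho^3]$ such that, for large $t$,
\begin{equation}\label{eq_out}
u(f_{t+1})-u(f_t)\ge\frac{g_0}{2(t+1)}\ge\frac{g_0}4\log\frac{t+1}t
\quad\text{if $f_t$ is outside the balls and $e_t\le\epsilon_0$.}
\end{equation}
Put $\Omega=\max u-\min u$, $c_2=\min\{g_0/4,c_1\rho^2\}$ and $\Lambda=\lceil4\exp(\Omega/c_2)\rceil$. These depend only on $u$.

For a base time $t_0$, let $G$ be the event that $e_t\le\epsilon_0$ throughout $[2t_0,\Lambda t_0]$. For large $t_0$, this interval is covered by at most $\Lambda t_0/\ell$ blocks. By Lemma~\ref{lem_mom} with $s=t_0$, the maximal error on each has conditional second moment at most $(2B_0\ell/t_0)^2$. Chebyshev's inequality gives
\begin{equation}\label{eq_G}
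\Prob(G^c\mid\cF_{t_0})\le4\Lambda B_0^2\epsilon_0^{-2}\,\ell/t_0\longrightarrow0 .
\end{equation}

Define successive stopping times, starting at $2t_0$, as follows. At the current time $s$, stop if $f_s$ is in the ball of a pure NE or if $s>\Lambda t_0/2$. Otherwise, if $f_s$ is outside all balls, move to $s+1$. In the remaining case, move to the time $s_2$ of Lemma~\ref{lem_esc}. Call this last move an \emph{attempt}, and call it successful if the event of that lemma occurs. Let $n=\lfloor\Omega/(c_1\rho^2)\rfloor+1$. With conditional probability at least $\pi_1^n$, the first $n$ attempts, or all attempts if there are fewer, are successful.

Suppose this happens and $G$ holds. By \eqref{eq_out} and \eqref{eq_esc}, each move up to the $n$th attempt raises $u$, and each attempt raises it by at least $c_1\rho^2$. So there are fewer than $n$ attempts, all successful. Every move from $s$ to $\tilde s$ has $\tilde s\le2s$ and raises $u$ by at least $c_2\log(\tilde s/s)$. The stopping times therefore never exceed $2t_0\exp(\Omega/c_2)\le\Lambda t_0/2$. The sequence must then stop in the ball of a pure NE, with error at most $\rho^3$, and DFP is locked. By \eqref{eq_G}, condition \eqref{eq_levy} holds with $\pi=\pi_1^n/2$ at all large base times. This proves (i).

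For (ii), no message is ever delivered with probability at least $\prod_t(1-p_t)^{N^2}>0$. Take strict equilibria $a,a'$ and an agent $i$ with $a_i\ne a_i'$. Give agent $i$ the initial copies $a'$, and all other agents the initial copies $a$. Without messages they play $(a_i',a_{-i})$ forever, and this is not a NE.
\end{proof}

We turn to deterministic networks, in which every scheduled link delivers. No genericity is needed here.

\begin{assumption}\label{as_det}
Every scheduled link delivers, and $l\to i$ is in $\cE_t$ whenever $i\to l$ is. For each $\epsilon>0$, the union of $\cE_\tau$ over $t<\tau\le(1+\epsilon)t$ is connected for all large $t$.
\end{assumption}

This allows communication intervals of any length $o(t)$. Following \cite{COP,AAE22}, let $q(\alpha)$ be the largest distance from a point of $\Sigma_\alpha$ to $\Sigma_0$. Let $d^*$ be the least distance between two equilibria of $\Gamma$, with $d^*=\infty$ if there is only one. Let $L$ be a Lipschitz constant of $u$, and $D$ the diameter of $X$. These four quantities and the bound \eqref{eq_radius} may be taken in any one norm.

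\begin{theorem}\label{th_det}
Suppose Assumptions \ref{as_w} and \ref{as_det} hold or, more generally, that $e_t\to0$. Let $\Gamma$ have finitely many equilibria and be within $\delta$ of $u$. Suppose that some $\alpha>N\delta$ satisfies $q(\alpha)<d^*/4$ and $4DLq(N\delta)<(\alpha-N\delta)d^*$. Then there is a single NE $\sigma^*$ of $\Gamma$ such that
\begin{equation}\label{eq_radius}
\limsup_{t\to\infty}\|f_t-\sigma^*\|\le q(\alpha)+\frac{DLq(N\delta)}{\alpha-N\delta}.
\end{equation}
\end{theorem}

\begin{proof}
We first show that $e_t\to0$, by the cut argument for two-way averaging \cite{Mor,BHOT}. Fix $j$ and $s$. For $t\ge s$, the copy $\upsilon^i_{j,t}$ is a convex combination of the values $f_{j,\tau}$, $s\le\tau\le t$, and of the other agents' copies at time $s$. Let $h_i$ be the total weight of the former, so that $h_j=1$. Suppose $h_i\ge\eta^k$ on a set $S\ni j$. This persists until a link crosses the boundary of $S$. At that step some agent outside $S$ hears from $S$, and then $h_i\ge\eta^{k+1}$ on a strictly larger set. After $N-1$ successive connected intervals, all $h_i\ge\eta^{N-1}$. With $s=\lceil t/(1+\epsilon)\rceil$ and $t$ large, we get $e_t\le(1-\eta^{N-1})e_s+2\epsilon$. Hence $\limsup e_t\le2\epsilon/\eta^{N-1}$ for every $\epsilon>0$.

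The rest is the excursion argument of \cite{COP}. By compactness, $q$ is right-continuous. Choose $\alpha_0\in(N\delta,\alpha)$ with $4DLq(\alpha_0)<(\alpha-N\delta)d^*$. By Lemma~\ref{lem_inc}, a late step from outside $\Sigma_{\alpha_0}$ raises $u$ by at least a constant times $1/t$. So $\Sigma_{\alpha_0}$ is visited infinitely often. Label each visit by its nearest equilibrium. A step from outside $\Sigma_\alpha$ raises $u$ by at least $(\alpha-N\delta-o(1))/D$ times its length. Points whose distance from some equilibrium lies strictly between $q(\alpha)$ and $d^*-q(\alpha)$ are outside $\Sigma_\alpha$.

If consecutive late visits have labels $\sigma\ne\sigma'$, the path crosses such a shell, whose width exceeds $d^*/2$. Thus
\[
u(\sigma')-u(\sigma)\ge(\alpha-N\delta)d^*/(2D)-2Lq(\alpha_0)-o(1)>0 .
\]
The label is therefore eventually constant, say $\sigma^*$. A later excursion to distance $q(\alpha)+x$ from $\sigma^*$, with $0<x\le d^*/2$, crosses a shell of width $x$ twice. Hence $2x(\alpha-N\delta)/D\le2Lq(\alpha_0)+o(1)$. Since $DLq(\alpha_0)/(\alpha-N\delta)<d^*/4$, this bounds all late excursions. Letting $\alpha_0\downarrow N\delta$ gives \eqref{eq_radius}.
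\end{proof}

Theorem~\ref{th_det} contains \cite[Theorem 1]{AAE22}. The network assumptions there give $e_t\to0$, and the condition $q(\alpha)<d^*/4$ is part of Assumption 4 there. The second condition follows from the inequality $q(N\delta+\bar\epsilon)<(\alpha-N\delta)d^*/(24NL)$ invoked in that proof, since $D\le2N$.

\section{Examples}

The following examples are analytical. The first applies Theorem~\ref{th_sparse}, and the others test the hypotheses.

\emph{Target assignment.} In the experiments of \cite{AAE22}, $N$ agents choose among $N$ targets. Agent $i$ earns $1/d_{ik}$ if it alone chooses target $k$, and zero otherwise. Suppose each agent's distances $d_{ik}>0$ are fixed and distinct. Against a pure profile, its unique best response is the nearest free target. Switching there raises its own utility and lowers nobody else's, so there is no best-response cycle. By Theorem~\ref{th_sparse}, DFP almost surely reaches a one-to-one assignment however different the distances are. This holds, for example, with $p_t=1/(2t\log(t+2))$, for which the expected number of messages delivered by time $t$ is $O(\log\log t)$.

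\emph{The closeness threshold.} Matching pennies with payoffs $\pm1$ is within $\delta=2$ of $u=0$ and has margin $2$. It has no pure NE. So $\delta<\gamma(\Gamma)$ in Theorem~\ref{th_sparse} cannot be weakened to $\delta\le\gamma(\Gamma)$.

The remaining examples have two agents and two actions. The common utility is $1$ if the actions differ and $0$ otherwise, which is a generic potential. Both agents use weights $1/2$ and the same fixed tie-breaking order, and all initial copies equal the same pure action.

\emph{Independence.} If the two directions of the link always deliver together, the agents remain in identical states and never play a pure NE. So Theorem~\ref{th_main}(i) fails for such links, including perfectly reliable ones.

\emph{Intervals proportional to $t$.} Let both directions deliver exactly at the times $t_1=1$ and $t_{n+1}=t_n+\lceil\epsilon t_n\rceil$, where $\epsilon>0$. If the common frequency converged, the copies would have the same limit. This limit must be $(1/2,1/2)$, since otherwise both agents would eventually play only the rarer action. But actions are constant between messages, so the frequency moves a fraction at least $\epsilon/(1+\epsilon)$ of the way to a vertex in each interval. Hence $f_t$ does not converge. With $\delta=0$ and $\alpha\downarrow0$, the bound \eqref{eq_radius} would force convergence. So $o(t)$ in Theorem~\ref{th_det} cannot be replaced by $\epsilon t$ for any $\epsilon>0$.

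\emph{Monotonicity.} Let the two directions deliver independently with probability $1/2$ during the bursts $(100^n,100^n+n+1]$, $n\ge1$, and never otherwise. Then $\sum_tp_t=\infty$. With positive probability, each direction delivers at least twice in every burst, because the failure probabilities are summable and smaller than one. On this event, by induction, both agents enter each burst playing the same action, whose frequency stays above $0.9$ during the burst. Two deliveries raise its estimated frequency above $(3/4)(0.9)>1/2$, so both agents leave the burst playing the other action. The frequencies oscillate forever. Thus monotonicity of $p_t$ cannot simply be dropped.

\section{Conclusion}

DFP does not need bounded communication intervals in near-potential games. With independent links and nonincreasing delivery rates, it reaches a strict pure NE near almost every potential game as long as communication never stops. With deterministic two-way links, intervals of length $o(t)$ are enough for convergence near a single NE, and this order is sharp. Theorem~\ref{th_main} does not cover non-generic potentials, and its proof gives no useful bound on the time needed to lock. Both questions are left open.

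\end{document}
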